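\documentclass[final,1p,times]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{que}{Question}
\theoremstyle{definition}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\res}{{\upharpoonright\!\varLambda}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SL}{\mathrm{SL}_2(\mathbb{R})}

\begin{document}

\begin{frontmatter}

\title{Continuity and discontinuity of the spectral radius of linear constrained switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai extended the Berger-Wang formula to switching signals confined to a compact shift-invariant set. Without constraints, the formula implies that the joint spectral radius is continuous in the matrices. We determine the open sets on which this consequence survives. Let $U$ be an open set of $\kappa$-tuples of complex $d\times d$ matrices, with $d,\kappa\ge2$. The constrained radius is continuous on $U$ for every constraint if and only if every product of every tuple in $U$ has a simple dominant eigenvalue. In that case it is locally Lipschitz, uniformly in the constraint. Otherwise a strictly ergodic constraint of linear complexity produces a discontinuity. On the set of tuples in $\SL$ for which a prescribed product is elliptic, one constraint of zero entropy makes the radius discontinuous almost everywhere. In every dimension $d\ge2$, the discontinuities can have positive Lebesgue measure among real tuples.
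\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

This paper concerns the dependence of the joint spectral radius of a constrained switching system on its finitely many matrices, when the constraint is held fixed.

\subsection{The Gel'fand-type formula and continuity}\label{sec1.1}

Fix integers $d,\kappa\ge2$ and put $\mathcal{I}=\{1,\ldots,\kappa\}$. Let $\mathscr{M}=(\mathbb{C}^{d\times d})^\kappa$ be the space of tuples $\bS=(S_1,\ldots,S_\kappa)$, and let $\mathscr{G}\subset\mathscr{M}$ consist of the tuples of invertible matrices. For a word $w=(i_1,\ldots,i_n)$ we write $|w|=n$ and $\bS_w=S_{i_n}\cdots S_{i_1}$, so that $\bS_{uv}=\bS_v\bS_u$. Words are nonempty unless we say otherwise.

A \emph{constraint} is a nonempty compact set $\varLambda\subset\mathcal{I}^{\mathbb{N}}$ that the shift maps into itself. A word is \emph{admissible} if it occurs in a signal of $\varLambda$, and $\mathcal{L}_n(\varLambda)$ is the set of admissible words of length $n$. Building on work of I.D.~Morris~\cite{Mor}, X.~Dai proved the following extension of the Berger-Wang formula~\cite{BW}.

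\begin{Theorem}[{See \cite[Theorem~A and Corollary~2.7]{Dai}}]\label{thm1.1}
For every $\bS\in\mathscr{M}$ and every constraint $\varLambda$,
\begin{equation*}
\lim_{n\to\infty}\max_{w\in\mathcal{L}_n(\varLambda)}\|\bS_w\|^{1/n}
=\limsup_{n\to\infty}\max_{w\in\mathcal{L}_n(\varLambda)}\rho(\bS_w)^{1/n}
=\max_{i(\cdot)\in\varLambda}\limsup_{n\to\infty}\|S_{i_n}\cdots S_{i_1}\|^{1/n}.
\end{equation*}
\end{Theorem}

We denote the common value by $\rho(\bS_\res)$, and by $\rho(\bS)$ when $\varLambda=\mathcal{I}^{\mathbb{N}}$. The first limit is an infimum of continuous functions, so $\rho(\bS_\res)$ is upper semicontinuous in $\bS$. In the absence of constraints one also has
\begin{equation}\label{eq1.1}
\rho(\bS)=\sup_w\rho(\bS_w)^{1/|w|},
\end{equation}
and therefore $\rho(\bS)$ is continuous~\cite{HS}. It is even locally Lipschitz at irreducible tuples~\cite{Wir} and pointwise H\"older everywhere~\cite{EW}. Continuity carries over to Markov constraints, which V.~Kozyakin~\cite{Koz} reduced to the unconstrained case.

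In \cite[Remark~1.5]{Dai}, Dai points out that continuity is a consequence of \eqref{eq1.1}, and shows that \eqref{eq1.1} can fail under a constraint. His example has a periodic constraint, for which the radius is still continuous. It is thus natural to ask whether Theorem~\ref{thm1.1} can be improved to some other formula that gives continuity. In general it cannot, and our first theorem locates the obstruction exactly.

A matrix is \emph{proximal} if it has an algebraically simple eigenvalue whose modulus is strictly larger than that of all the others. A constraint is \emph{strictly ergodic} if it is minimal and uniquely ergodic. It has \emph{linear complexity} if $\#\mathcal{L}_n(\varLambda)=O(n)$.

\begin{thmA}[Continuity criterion]
For an open set $U\subset\mathscr{M}$, the following conditions are equivalent.
\begin{description}
\item[(a)] The product $\bS_w$ is proximal for every $\bS\in U$ and every word $w$.
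\item[(b)] Each point of $U$ has a neighborhood on which the functions $\bS\mapsto\log\rho(\bS_\res)$ are finite and Lipschitz, with one constant for all constraints $\varLambda$.
\item[(c)] For every constraint $\varLambda$, the function $\bS\mapsto\rho(\bS_\res)$ is continuous on $U$.
\item[(d)] For every strictly ergodic constraint $\varLambda$ of linear complexity, this function is continuous on $U\cap\mathscr{G}$.
\end{description}
\end{thmA}

Suppose that a single product of a single tuple in $U$ is not proximal. Then, for some $\varLambda$, the radius on $U$ is not the supremum of \emph{any} family of continuous functions. No variant of \eqref{eq1.1} that selects among the words, or inserts continuous correction factors, can hold for that constraint.

\begin{rem}\label{rem1.2}
Condition (a) holds near every invertible tuple that has a dominated splitting of index one over the full shift~\cite{BG}, for instance near tuples of invertible matrices with positive entries.

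The order of complexity in (d) is the lowest possible. If $\#\mathcal{L}_n(\varLambda)\le n$ for some $n$, then $\varLambda$ is finite by the Morse-Hedlund argument~\cite{MH}, and the radius is continuous everywhere. Some constraints of linear complexity also behave well. D.~Damanik and D.~Lenz~\cite{DL} proved that locally constant $\SL$-cocycles are uniform under Boshernitzan's condition. This gives continuity on $\SL^\kappa$ for Sturmian constraints, among others.
\end{rem}

\subsection{Large sets of discontinuities and stability}\label{sec1.2}

An upper semicontinuous function is continuous on a residual set. On $\SL^\kappa$ one has, in addition, the trivial bounds $1\le\rho(\bS_\res)\le\rho(\bS)$. Our second theorem shows that the behavior can be essentially as bad as these two facts permit. For a word $w$, consider the nonempty open set
\begin{equation*}
\mathscr{E}_w=\{\bS\in\SL^\kappa\colon|\tr\bS_w|<2\}.
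\end{equation*}
Null sets in it are taken with respect to Haar measure.

\begin{thmB}[Discontinuity almost everywhere]
Let $w$ be a word, $\nu$ an absolutely continuous probability measure on $\mathscr{E}_w$, and $\varepsilon>0$. There is a constraint $\varLambda$ of zero topological entropy such that:
\begin{description}
\item[(1)] $\rho(\bS_\res)=1$ on a dense $G_\delta$ subset of $\mathscr{E}_w$;
\item[(2)] $\rho(\bS_\res)>1$ for almost every $\bS\in\mathscr{E}_w$;
\item[(3)] $\rho(\bS_\res)\ge(1-\varepsilon)\rho(\bS)$ outside a set of $\nu$-measure at most $\varepsilon$.
\end{description}
In particular, the restriction of $\rho(\bS_\res)$ to $\mathscr{E}_w$ is discontinuous almost everywhere.
\end{thmB}

By a result of A.~Avila (see \cite{Yoc,ABY}), the union of the sets $\mathscr{E}_w$ is dense in the complement of the uniformly hyperbolic locus of $\SL^\kappa$. On that locus all constrained radii are continuous, by Theorem~A. So the two theorems together describe an open dense subset of $\SL^\kappa$.

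\begin{rem}\label{rem1.3}
A constrained system is absolutely asymptotically stable if and only if its radius is less than $1$; see \cite[Section~3]{Dai}. Take $\varLambda$ from Theorem~B and let $0<t<1$. Then $t\bS$ is stable for all $\bS$ in an open dense subset of $\mathscr{E}_w$. Yet, outside a set of $\nu$-measure $\varepsilon$, its growth rate is at least $1-\varepsilon$ times the rate under arbitrary switching. However large that rate is, an arbitrarily small change of the matrices stabilizes the system.
\end{rem}

Large sets of discontinuities are not peculiar to dimension two or to determinant one. Let $\mathscr{W}$ be the nonempty open set of real invertible tuples with the following two properties. The matrix $S_1$ has a pair of simple nonreal eigenvalues that exceed all its other eigenvalues in modulus. The matrix $S_2$ is proximal, and $\rho(S_2)>\rho(S_1)$.

\begin{thmC}
Let $\nu$ be a probability measure on $\mathscr{W}$ that is absolutely continuous with respect to Lebesgue measure, and let $\varepsilon>0$. There is a constraint $\varLambda$ of zero topological entropy such that the restriction of $\rho(\bS_\res)$ to $\mathscr{W}$ is discontinuous on a set of $\nu$-measure at least $1-\varepsilon$.
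\end{thmC}

Discontinuous Lyapunov exponents are well known in other settings. R.~Johnson~\cite{Joh} found them for limit-periodic Schr\"odinger operators. A.~Furman~\cite{Fur}, J.~Bochi~\cite{Boc}, and Bochi and M.~Viana~\cite{BV} found them in spaces of continuous cocycles. There the cocycle may take infinitely many values, and in the latter works it is perturbed along chosen orbit segments. Here there are only $\kappa$ matrices, and a perturbation of one of them acts at all its occurrences. The closest work on sets of matrices is that of Bochi and Morris~\cite{BM} on discontinuities of the \emph{lower} spectral radius. In that problem the signal may be chosen after the matrices, whereas we fix the constraint first and maximize over its signals.

We use several ideas from earlier work. Lowering an exponent by sending an expanding direction into a contracting subspace goes back to R.~Ma\~n\'e; see \cite{Boc,BV}. Powers of an elliptic matrix serve this purpose in \cite{BM}. The link between harmonicity of exponents and the absence of bifurcations comes from B.~Deroin and R.~Dujardin~\cite{DD} and, for proximality in higher rank, from F.~Martin-Baillon~\cite{MB}. The way zeros are found in Lemma~\ref{lem2.4} follows A.~Sokal~\cite{Sok}. Our task is to build infinitely many exact cancellations, at different tuples, into one compact constraint without losing the growth at their limit.

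Theorem~A is proved in Section~\ref{sec2}, and Theorems~B and C in Section~\ref{sec3}. Section~\ref{sec4} lists some open questions.

\section{The continuity criterion}\label{sec2}

\subsection{Some spectral lemmas}\label{sec2.1}

Put $\lambda(\bS,\varLambda)=\log\rho(\bS_\res)$ and
\begin{equation*}
r(\bS,w)=\frac{1}{|w|}\log\rho(\bS_w),\qquad
r_2(\bS,w)=\frac{1}{2|w|}\log\rho(\wedge^2\bS_w).
\end{equation*}
Then $r_2\le r$, and $\bS_w$ is proximal if and only if $r_2(\bS,w)<r(\bS,w)$.

For a proximal matrix $A$, let $\mu(A)$ be its dominant eigenvalue and $P(A)$ the corresponding spectral projection, which has rank one. Both are holomorphic in $A$. For words $m$ and $c$, we define the holomorphic function
\begin{equation*}
f_{m,c}(\bS)=\tr\bigl(P(\bS_m)\bS_c\bigr)
\end{equation*}
on the open set where $\bS_m$ is proximal. With $P=P(\bS_m)$, it satisfies $P\bS_cP=f_{m,c}P$.

We shall use three elementary facts.
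\begin{description}
\item[(F1)] If $m_n$ are admissible words with $|m_n|\to\infty$, then $\lambda(\bS,\varLambda)\ge\limsup_n r(\bS,m_n)$.
\item[(F2)] If every admissible word occurs in a concatenation of words from a finite set $\mathcal{Y}$, then $\lambda(\bS,\varLambda)\le\max_{y\in\mathcal{Y}}|y|^{-1}\log\|\bS_y\|$ for every operator norm.
\item[(F3)] The powers $A^N$ tend to $0$ uniformly on compact sets of matrices with $\rho(A)<1$. Hence $\mu(A)^{-N}A^N\to P(A)$ uniformly on compact sets of proximal matrices, and $N^{-1}\log\|A^N\|\to\log\rho(A)$ uniformly on compact sets of invertible matrices.
\end{description}

When $A$ has $d$ distinct eigenvalues, we write $P_1(A),\ldots,P_d(A)$ for its spectral projections in any order.

\begin{Lemma}\label{lem2.1}
Let $m,c,w$ be words and let $a$ be a letter.
\begin{description}
\item[(1)] The product $\bS_w$ is proximal on an open dense subset of $\mathscr{M}$.
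\item[(2)] The function $\prod_i\tr\bigl(P_i(\bS_m)\bS_c\bigr)$ is defined and nonzero on an open dense subset of $\mathscr{M}$, and at almost every real tuple. In particular, $f_{m,c}$ does not vanish identically on any nonempty open set.
\item[(3)] If $w$ is not a power of $a$, the function $\prod_{i,j}\tr\bigl(P_i(S_a)P_j(\bS_w)\bigr)$ is defined and nonzero on an open dense subset of $\mathscr{M}$, and at almost every real tuple.
\end{description}
\end{Lemma}

\begin{proof}
Let $D=\operatorname{diag}(1,\ldots,d)$. At the tuple $(D,\ldots,D)$, every product has eigenvalues of distinct moduli. So any given product has distinct eigenvalues outside an algebraic hypersurface of $\mathscr{M}$.

(1) Openness is clear. Suppose that $\bS_w$ is nonproximal on a nonempty open set. On a small ball in this set, its eigenvalues are distinct nonzero holomorphic functions $\mu_1,\ldots,\mu_d$. The ball is covered by the closed sets $\{|\mu_i|=|\mu_j|\}$, $i\ne j$, so one of them has an interior point. Near that point $\mu_i/\mu_j$ is a constant $\zeta$ of modulus $1$. The symmetric expression $\prod_{i\ne j}(\mu_i-\zeta\mu_j)$ is a polynomial in $\bS$. It vanishes on an open set but not at $(D,\ldots,D)$, which is impossible.

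(2) and (3). Both functions are independent of the ordering of the projections. So they are holomorphic on the complement of an algebraic hypersurface, which is connected. It suffices to find one point at which each is nonzero. For (2), take $(D,\ldots,D)$.

For (3), let $F$ be the $d\times d$ Fourier matrix. Put $S_a=I+tFDF^{-1}$ with $t\neq0$, and $S_b=D$ for $b\ne a$. The projections of $S_a$ are $FE_{ii}F^{-1}$, where $E_{ii}$ are the diagonal matrix units. As $t\to0$, the product $\bS_w$ tends to a positive power of $D$, so its projections tend to the $E_{jj}$. Each factor therefore tends to $\tr(FE_{ii}F^{-1}E_{jj})=1/d$.
\end{proof}

\begin{Lemma}\label{lem2.2}
If $\log\rho(\bS_w)$ is finite and harmonic on an open set $B\subset\mathscr{M}$, then $\bS_w$ is proximal throughout $B$.
\end{Lemma}

\begin{proof}
The logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic~\cite{Ves}. Thus $r_2(\cdot,w)-r(\cdot,w)$ is subharmonic on $B$. It is nonpositive, and it vanishes exactly where $\bS_w$ is not proximal. By the maximum principle, a zero would make it vanish on a whole component of $B$. This contradicts Lemma~\ref{lem2.1}(1).
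\end{proof}

All our constraints are built by inserting a short word between two long powers. The next lemma describes the effect of this operation.

\begin{Lemma}\label{lem2.3}
Fix words $m,c$ and write $m'=m^Ncm^N$. Let $K\subset\mathscr{G}$ be compact. As $N\to\infty$, the following hold.
\begin{description}
\item[(1)] If $\bS_m$ is proximal and $f_{m,c}\ne0$ on $K$, then
\begin{equation*}
\mu(\bS_m)^{-2N}\bS_{m'}\to f_{m,c}(\bS)P(\bS_m)
\end{equation*}
uniformly on $K$. So $\bS_{m'}$ is eventually proximal on $K$, and both $P(\bS_{m'})\to P(\bS_m)$ and $r(\bS,m')\to r(\bS,m)$ uniformly on $K$.
\item[(2)] $\limsup_N\max_{\bS\in K}\bigl(r_2(\bS,m')-r_2(\bS,m)\bigr)\le0$.
\item[(3)] Let $\bT\in\mathscr{G}$. If $\bT_m$ is not proximal, or if it is proximal and $f_{m,c}(\bT)=0$, then in any norm
\begin{equation*}
\limsup_N\frac{1}{|m'|}\log\|\bT_{m'}\|\le r_2(\bT,m).
\end{equation*}
\end{description}
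\end{Lemma}

\begin{proof}
We have $\bS_{m'}=\bS_m^N\bS_c\bS_m^N$. Part (1) follows from (F3), since a nonzero multiple of $P(\bS_m)$ is proximal with projection $P(\bS_m)$. Part (2) follows from (F3) and the bound
\begin{equation*}
\rho(\wedge^2\bS_{m'})\le\|(\wedge^2\bS_m)^N\|^2\,\|\wedge^2\bS_c\|.
\end{equation*}

If $\bT_m$ is not proximal, then $r(\bT,m)=r_2(\bT,m)$, and (3) follows from Gel'fand's formula. Otherwise write $\bT_m=\mu P+Q$, where $\mu=\mu(\bT_m)$, $P=P(\bT_m)$ and $PQ=QP=0$. Put $C=\bT_c$. Since $PCP=0$,
\begin{equation*}
\bT_{m'}=\mu^N(PCQ^N+Q^NCP)+Q^NCQ^N.
\end{equation*}
As $\rho(Q)<|\mu|$, this gives $\limsup_N N^{-1}\log\|\bT_{m'}\|\le\log(|\mu|\rho(Q))=2|m|\,r_2(\bT,m)$. This proves (3).
\end{proof}

\subsection{Producing and reproducing cancellations}\label{sec2.2}

By Lemma~\ref{lem2.3}(3), a zero of $f_{m,c}$ causes a loss of growth. We first show that one nonproximal product forces such a zero.

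\begin{Lemma}\label{lem2.4}
Let $U\subset\mathscr{G}$ be open, and suppose that $\bS_w$ is nonproximal at some point of $U$. Then there are a letter $a$, a word $c$ and $\bT\in U$ such that $T_a$ is proximal and $f_{a,c}(\bT)=0$.
\end{Lemma}

\begin{proof}
Suppose not. Take a product of balls $B=B_1\times\cdots\times B_\kappa\subset U$ that contains the given point. Put $h(\bS)=\log\rho(\bS_w)$, a continuous function on $B$.

We claim that, for each letter $a$, the function $h$ is pluriharmonic on
\begin{equation*}
B^a=\{\bS\in B\colon S_a\text{ is proximal}\}.
\end{equation*}
This is clear if $w$ is a power of $a$. Otherwise consider $h_N=N^{-1}\log|f_{a,w^N}|$. These functions are pluriharmonic on $B^a$, because $f_{a,w^N}$ has no zeros there. They are also bounded above, locally uniformly. By Lemma~\ref{lem2.1}(1) and (3), on a dense subset of $B^a$ the matrix $\bS_w$ is proximal and $\tr\bigl(P(S_a)P(\bS_w)\bigr)\ne0$. At such points
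\begin{equation*}
f_{a,w^N}(\bS)=\mu(\bS_w)^N\Bigl(\tr\bigl(P(S_a)P(\bS_w)\bigr)+o(1)\Bigr),
\end{equation*}
so $h_N\to h$. By Harnack's theorem, on each ball in $B^a$ a subsequence of $h_N$ converges locally uniformly to a pluriharmonic function. This limit agrees with $h$ on a dense set, hence everywhere. The claim follows.

The claim for $a=1$ shows that $h$ is harmonic in $(S_2,\ldots,S_\kappa)$ whenever $S_1$ is proximal. Proximal matrices are dense and $h$ is continuous, so the same is true for every $S_1\in B_1$. Similarly, the claim for $a=2$ shows that $h$ is harmonic in $S_1$ for all values of the other variables. Thus $\Delta h=0$ in the sense of distributions, and $h$ is harmonic on $B$. This contradicts Lemma~\ref{lem2.2}.
\end{proof}

We need one zero to lower the growth, and a second one, where the first function does not vanish, to continue the construction. The second zero must come from the words already available.

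\begin{Lemma}\label{lem2.5}
Let $\bT\in\mathscr{G}$, and suppose that $\bT_m$ is proximal and $f_{m,c}(\bT)=0$. Every neighborhood of $\bT$ contains a tuple $\widetilde{\bT}$ such that
\begin{equation*}
f_{m,c}(\widetilde{\bT})\ne0\quad\text{and}\quad f_{m,g}(\widetilde{\bT})=0
\end{equation*}
for some concatenation $g$ of copies of $m$ and at most $d$ copies of $c$.
\end{Lemma}

\begin{proof}
Put $M=\bT_m$ and $C=\bT_c$. Write $P(M)=\xi\eta$, with a column $\xi$ and a row $\eta$ such that $\eta\xi=1$. Our hypothesis says that $\eta C\xi=0$.

Let $E$ be the smallest subspace that contains $C\xi$ and is invariant under $M$ and $C$. It is spanned by the vectors $\bT_uC\xi$, where $u$ is a possibly empty concatenation of at most $d-1$ words from $\{m,c\}$. Since $C$ is invertible, $CE=E$, and so $\xi\in E$. Hence $\eta\bT_uC\xi\ne0$ for one such $u$, which is necessarily nonempty.

For $k\ge0$, let $g_k=cm^ku$. The sequence
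\begin{equation*}
f_{m,g_k}(\bT)=\eta\bT_uM^kC\xi
\end{equation*}
is nonzero at $k=0$. It satisfies a linear recurrence that can be run backwards, because $M$ is invertible. It is therefore nonzero for infinitely many $k$.

On the other hand, by (F3),
\begin{equation*}
\mu(\bS_m)^{-k}f_{m,g_k}\to f_{m,u}f_{m,c}
\end{equation*}
uniformly near $\bT$. The limit vanishes at $\bT$, but not identically, by Lemma~\ref{lem2.1}(2). Choose a small disc centered at $\bT$, in a complex line, on which $\bT$ is the only zero of the limit. By Hurwitz's theorem, $f_{m,g_k}$ has a zero $\widetilde{\bT}$ in this disc for every large $k$. Take such a $k$ with $f_{m,g_k}(\bT)\ne0$. Then $\widetilde{\bT}\ne\bT$, and so $f_{m,c}(\widetilde{\bT})\ne0$.
\end{proof}

Fix real numbers $\beta<\alpha$. We call a triple $(m,c,\bT)$ \emph{good} if $\bT\in\mathscr{G}$ and
\begin{equation*}
r_2(\bT,m)<\beta<\alpha<r(\bT,m),\qquad f_{m,c}(\bT)=0.
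\end{equation*}

\begin{Lemma}\label{lem2.6}
Let $(m,c,\bT)$ be good, let $V$ be a neighborhood of $\bT$, and let $0<\delta\le1$. There are a word $g$ as in Lemma~\ref{lem2.5}, an integer $N\ge1/\delta$ with $|c|+|g|\le\delta N|m|$, and $\bT'\in V$, such that the words
\begin{equation*}
m'=m^Ncm^N,\qquad c'=m'gm'
\end{equation*}
have the following properties:
\begin{description}
\item[(1)] the triple $(m',c',\bT')$ is good;
\item[(2)] $\log\|\bT_{m'}\|\le\beta|m'|$ and $\log\|\bT_{c'}\|\le\beta|c'|$.
\end{description}
\end{Lemma}

\begin{proof}
We may assume that $V\subset\mathscr{G}$ is open and that $r_2(\cdot,m)<\beta<\alpha<r(\cdot,m)$ on $V$. Take $\widetilde{\bT}\in V$ and $g$ from Lemma~\ref{lem2.5}. Let $K\subset V$ be a closed ball centered at $\widetilde{\bT}$ on which $f_{m,c}\ne0$. We show that every large $N$ works.

By Lemma~\ref{lem2.3}(1) and (2), we have $r_2(\cdot,m')<\beta<\alpha<r(\cdot,m')$ on $K$ for large $N$. Since $\bS_{c'}=\bS_{m'}\bS_g\bS_{m'}$, Lemma~\ref{lem2.3}(1) also gives
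\begin{equation*}
\mu(\bS_m)^{-4N}f_{m',c'}\to f_{m,c}^2\,f_{m,g}
\end{equation*}
uniformly on $K$. The limit vanishes at $\widetilde{\bT}$, but not identically. By Hurwitz's theorem, $f_{m',c'}$ has a zero $\bT'\in K$ for all large $N$. This proves (1).

Part (2) follows from Lemma~\ref{lem2.3}(3), the strict inequality $r_2(\bT,m)<\beta$, and the bound $\|\bT_{c'}\|\le\|\bT_{m'}\|^2\|\bT_g\|$.
\end{proof}

\subsection{Proof of Theorem A}\label{sec2.3}

\begin{proof}[\textbf{Proof of Theorem A}]
The implications $\mathrm{(b)}\Rightarrow\mathrm{(c)}\Rightarrow\mathrm{(d)}$ are trivial.

\medskip
$\mathrm{(a)}\Rightarrow\mathrm{(b)}$. Let $B$ be an open ball whose closure lies in $U$. For each word $w$, the function $r(\bS,w)=|w|^{-1}\log|\mu(\bS_w)|$ is harmonic on $B$. These functions have the common upper bound $\sup_{\bS\in B}\max_a\log\|S_a\|$. At a fixed tuple $\bT\in B\cap\mathscr{G}$, they have the common lower bound $\min_a d^{-1}\log|\det T_a|$.

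By Harnack's inequality and the gradient estimate for harmonic functions, they are uniformly bounded and uniformly Lipschitz on every smaller concentric ball. By Theorem~\ref{thm1.1},
\begin{equation*}
\lambda(\bS,\varLambda)=\limsup_{n\to\infty}\max_{w\in\mathcal{L}_n(\varLambda)}r(\bS,w).
\end{equation*}
Maxima and upper limits preserve both bounds, so (b) holds.

\medskip
$\mathrm{(d)}\Rightarrow\mathrm{(a)}$. Suppose that $\bS_w$ is nonproximal at some point of $U$. We construct a constraint that violates (d), in four steps.

\emph{Step 1: the point can be taken in $\mathscr{G}$.} Suppose instead that $\bS_w$ is proximal on $U\cap\mathscr{G}$. The function $\mu(\bS_w)$ is holomorphic there and is locally bounded on $U$. By Riemann's theorem it extends to a holomorphic function on $U$, whose modulus is $\rho(\bS_w)$ by continuity.

If the extension had a zero, its zero set would be a hypersurface disjoint from $\mathscr{G}$. It would then contain a relatively open piece of one of the irreducible hypersurfaces $\{\det S_b=0\}$. The product $\bS_w$ would be nilpotent on that piece, and hence on the whole hypersurface. This is false at $(E_{11},\ldots,E_{11})$. So $\log\rho(\bS_w)$ is finite and harmonic on $U$, contrary to Lemma~\ref{lem2.2}.

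\emph{Step 2: the constraint.} Apply Lemma~\ref{lem2.4} to $U\cap\mathscr{G}$. It gives a one-letter word $m_0$, a word $c_0$ and a tuple $\bT^0$. The triple $(m_0,c_0,\bT^0)$ is good for any $\beta<\alpha$ lying strictly between $r_2(\bT^0,m_0)$ and $r(\bT^0,m_0)$. Fix such numbers, and put $V_{-1}=U\cap\mathscr{G}$.

Suppose that a good triple $(m_n,c_n,\bT^n)$ with $\bT^n\in V_{n-1}$ has been found. Choose an open ball $V_n$ centered at $\bT^n$, of radius at most $2^{-n}$, such that
\begin{equation*}
\overline{V_n}\subset V_{n-1}\quad\text{and}\quad r(\cdot,m_n)>\alpha\ \text{ on }V_n.
\end{equation*}
Lemma~\ref{lem2.6}, with $V=V_n$ and $\delta=2^{-n}$, gives a good triple $(m_{n+1},c_{n+1},\bT^{n+1})$, where
\begin{equation*}
m_{n+1}=m_n^{N_n}c_nm_n^{N_n},\qquad c_{n+1}=m_{n+1}g_nm_{n+1}.
\end{equation*}
Each $m_n$ is a proper prefix of $m_{n+1}$, so these words converge to a signal $x$. For every $n$, the signal $x$ is a concatenation of copies of $m_n$ and $c_n$, which we call the \emph{$n$-blocks}. Let $\varLambda$ be the closure of the shift orbit of $x$. Its admissible words are the words that occur in $x$.

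\emph{Step 3: the discontinuity.} The tuples $\bT^n$ converge to a tuple $\bT^\infty$ that lies in every $V_n$. By (F1), $\lambda(\bT^\infty,\varLambda)\ge\alpha$. By Lemma~\ref{lem2.6}(2) and (F2), applied to the $(n+1)$-blocks,
\begin{equation*}
\lambda(\bT^n,\varLambda)\le\beta\qquad\text{for all }n.
\end{equation*}
So the radius is discontinuous at $\bT^\infty\in U\cap\mathscr{G}$.

\emph{Step 4: $\varLambda$ is strictly ergodic and has linear complexity.} Every admissible word occurs in some $m_n$, and $m_n$ occurs in both $(n+1)$-blocks. So every admissible word occurs in $x$ with bounded gaps, and $\varLambda$ is minimal.

Let $\phi_n(v)$ be the frequency of a word $v$ in the periodic signal $m_nm_n\cdots$. Apart from a fraction at most $2^{-n}$ of its letters, each $(n+1)$-block consists of runs $m_n^{N_n}$. The number of occurrences of $v$ that start in such a run differs from $N_n|m_n|\phi_n(v)$ by at most $|v|$. Hence the frequency of $v$ in every sufficiently long subword of $x$ lies within $2^{1-n}+|v|/N_n$ of $\phi_n(v)$. This error tends to $0$ as $n\to\infty$. So all words have uniform frequencies, and $\varLambda$ is uniquely ergodic.

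Finally, let $n\ge1$ and $|m_n|\le\ell\le|m_{n+1}|$. Note that $|c_n|\le3|m_n|$. An admissible word of length $\ell$ occurs in one of the four concatenations of two $(n+1)$-blocks. Each of these consists of copies of $m_n$ and at most $2d+4$ copies of $c_n$. A subword that meets none of these copies of $c_n$ occurs in $m_nm_n\cdots$, which leaves at most $|m_n|\le\ell$ possibilities. At most $\ell+|c_n|\le4\ell$ subwords of length $\ell$ meet a given copy of $c_n$. Thus
\begin{equation*}
\#\mathcal{L}_\ell(\varLambda)\le(32d+65)\,\ell\qquad\text{for all }\ell\ge|m_1|.
\end{equation*}
The proof of Theorem~A is complete.
\end{proof}

\begin{rem}\label{rem2.7}
In this construction, $r(\bT^n,m_{n+1})\le\beta$ and $r(\bT^\infty,m_{n+1})>\alpha$. So when (a) fails, even the radii for constraints consisting of one periodic orbit are not equicontinuous on $U$. Also, by \cite[Corollary~2.7]{Dai}, $\lambda(\bS,\varLambda)$ is the top Lyapunov exponent of the unique invariant measure on $\varLambda$. That exponent is therefore a discontinuous function of the $\kappa$ invertible matrices.
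\end{rem}

\section{Large sets of discontinuities}\label{sec3}

For real matrices, a pair of nonreal eigenvalues persists on an open set. This lets us produce cancellations on a dense set of tuples.

The constraints in this section are built from a fixed word $w$ and an initial word $m_0$ by a recursion
\begin{equation}\label{eq3.1}
m_{n+1}=m_n^{N_n}w^{q_n}m_n^{N_n},\qquad N_n,q_n\ge1.
\end{equation}
We say that \eqref{eq3.1} \emph{generates} the closure of the shift orbit of $x=\lim m_n$. For every $n$, the signal $x$ is a concatenation of copies of $m_n$ and $w$.

Such a constraint has zero entropy. Indeed, a subword of $x$ of length $\ell$ is determined by its starting position within the first block, and by the starting positions of at most $\ell/|m_n|+1$ further copies of $m_n$. So the entropy is at most the binary entropy function evaluated at $1/|m_n|$, for all large $n$, and this tends to $0$.

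\subsection{A constraint with prescribed growth on most tuples}\label{sec3.1}

On $\SL^\kappa$ we have $r_2=0$, $r\ge0$ and $\lambda\ge0$. A product is proximal exactly when it is hyperbolic.

\begin{Lemma}\label{lem3.1}
Let $w,m_0$ be words, $\nu$ an absolutely continuous probability measure on $\mathscr{E}_w$, and $\delta>0$. There is a constraint $\varLambda=\varLambda(m_0,\delta)$, generated by \eqref{eq3.1}, such that:
\begin{description}
\item[(1)] $\lambda(\cdot,\varLambda)=0$ on a dense $G_\delta$ subset of $\mathscr{E}_w$;
\item[(2)] $\lambda(\bS,\varLambda)\ge r(\bS,m_0)-\delta$ outside a set of $\nu$-measure at most $\delta$.
\end{description}
\end{Lemma}

\begin{proof}
Let $O_0,O_1,\ldots$ be a base of $\mathscr{E}_w$ consisting of nonempty connected open sets, each listed infinitely often. Suppose that $m_n$ has been defined.

We first choose $q_n$ and a tuple $\bT^n\in O_n$. If $\bS_{m_n}$ is nonproximal at some point of $O_n$, we take that point and $q_n=1$.

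Otherwise write $\tr\bS_w=2\cos\theta(\bS)$, with $0<\theta<\pi$. The trace is a nonconstant analytic function on the connected manifold $\SL^\kappa$, so $\theta(O_n)$ is a nondegenerate interval. For large $q$, this interval contains two consecutive multiples of $\pi/q$. At the corresponding tuples, $\bS_w^q$ takes the values $I$ and $-I$, so the real continuous function $f_{m_n,w^q}$ takes the values $1$ and $-1$. We let $q_n$ be such a $q$, and let $\bT^n\in O_n$ be a zero of this function.

Choose a Euclidean norm $\|\cdot\|_n$ in which $\bT^n_w$ is an isometry. In both cases, Lemma~\ref{lem2.3}(3) shows that for all large $N_n$,
\begin{equation}\label{eq3.2}
\log\|\bT^n_{m_{n+1}}\|_n\le2^{-n}|m_{n+1}|.
\end{equation}

The vanishing of $f_{m_n,w^{q_n}}$ is unaffected when the matrices are multiplied by positive scalars. By Lemma~\ref{lem2.1}(2) and Fubini's theorem, this function is therefore nonzero at almost every point of $\SL^\kappa$ at which $\bS_{m_n}$ is proximal. At such points, Lemma~\ref{lem2.3}(1) gives $r(\bS,m_{n+1})\to r(\bS,m_n)$ as $N_n\to\infty$. Where $\bS_{m_n}$ is not proximal, we have $r(\bS,m_n)=0\le r(\bS,m_{n+1})$. So we can choose $N_n$ to satisfy both \eqref{eq3.2} and
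\begin{equation}\label{eq3.3}
\nu\bigl\{\bS\colon r(\bS,m_{n+1})<r(\bS,m_n)-2^{-n-1}\delta\bigr\}\le2^{-n-1}\delta.
\end{equation}

Let $\varLambda$ be the constraint generated in this way. Summing \eqref{eq3.3} over $n$ and using (F1) gives (2).

By \eqref{eq3.2} and (F2), with $\mathcal{Y}=\{m_{n+1},w\}$, we have $\lambda(\bT^n,\varLambda)\le2^{-n}$. So for each $j\ge1$, the set $\{\lambda(\cdot,\varLambda)<1/j\}$ meets every member of the base. It is open by upper semicontinuity. Baire's theorem gives (1).
\end{proof}

\subsection{Proof of Theorem B}\label{sec3.2}

\begin{proof}[\textbf{Proof of Theorem B}]
Replace $\nu$ by its average with a probability measure equivalent to Haar measure on $\mathscr{E}_w$, and replace $\varepsilon$ by $\varepsilon/2$. We may thus assume that $\nu$ has the same null sets as Haar measure. We shall take a union of constraints given by Lemma~\ref{lem3.1}.

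By \eqref{eq1.1}, there are finitely many words $y_1,\ldots,y_s$ such that
\begin{equation*}
\max_j r(\bS,y_j)\ge\log\rho(\bS)-\varepsilon/2
\end{equation*}
outside a set of $\nu$-measure at most $\varepsilon/2$. Put $\varLambda'_j=\varLambda(y_j,\varepsilon/(2s))$. Then
\begin{equation}\label{eq3.4}
\max_j\lambda(\bS,\varLambda'_j)\ge\log\rho(\bS)-\varepsilon
\end{equation}
outside a set of $\nu$-measure at most $\varepsilon$.

Next, choose a letter $a$ of which $w$ is not a power. For $L\ge1$, put $\varLambda_L=\varLambda(aw^L,2^{-L})$. We claim that
\begin{equation}\label{eq3.5}
\sup_L\lambda(\bS,\varLambda_L)>0\qquad\text{for almost every }\bS\in\mathscr{E}_w.
\end{equation}

The matrices $S_a$ and $\bS_w$ do not commute when $S_a=\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$ and $S_b=\operatorname{diag}(2,1/2)$ for $b\ne a$. By analyticity, they fail to commute for almost every $\bS$. The level sets of $\tr\bS_w$ are null, so for almost every $\bS\in\mathscr{E}_w$ the rotation angle $\theta$ of $\bS_w$ is also an irrational multiple of $\pi$.

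Fix a tuple with both properties. Choose a real basis in which $\bS_w$ is the rotation by $\theta$, and write $S_a=(s_{ij})$ in this basis. Then
\begin{equation*}
\tr\bS_{aw^L}=(s_{11}+s_{22})\cos L\theta+(s_{12}-s_{21})\sin L\theta.
\end{equation*}
The square of the amplitude of this expression is $\sum_{i,j}s_{ij}^2+2$. It exceeds $4$, because $S_a$ has determinant $1$ and is not a rotation. So there is $\gamma=\gamma(\bS)>0$ such that $r(\bS,aw^L)\ge\gamma/L$ for infinitely many $L$.

By Lemma~\ref{lem3.1}(2) and the Borel-Cantelli lemma, almost every $\bS$ also satisfies
\begin{equation*}
\lambda(\bS,\varLambda_L)\ge r(\bS,aw^L)-2^{-L}\qquad\text{for all large }L.
\end{equation*}
These two facts prove \eqref{eq3.5}.

Let $Z$ be the set of signals each of whose subwords occurs in $w^jaw^j$ for some $j$. This is a constraint of zero entropy. For $\bS\in\mathscr{E}_w$, the powers of $\bS_w$ are bounded, so $\lambda(\bS,Z)=0$. Define
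\begin{equation*}
\varLambda=Z\cup\bigcup_{j=1}^s\varLambda'_j\cup\bigcup_{L\ge1}\varLambda_L.
\end{equation*}
Every admissible word of $\varLambda_L$ occurs in a concatenation of copies of $aw^L$ and $w$. If its length is at most $L$, it therefore occurs in some $w^jaw^j$. Hence any limit of signals taken from $\varLambda_L$, with $L\to\infty$, belongs to $Z$. So $\varLambda$ is compact, and it is a constraint.

Each ergodic measure on $\varLambda$ is carried by one of the countably many constraints in the union. By the variational principle, $\varLambda$ has zero entropy.

By the last expression in Theorem~\ref{thm1.1}, $\lambda(\bS,\varLambda)$ is the supremum of the corresponding values for the constraints in the union. Assertion (1) now follows from Lemma~\ref{lem3.1}(1) and Baire's theorem. Assertions (2) and (3) follow from \eqref{eq3.5} and \eqref{eq3.4}, respectively. Finally, by (1), every point of $\mathscr{E}_w$ at which the radius exceeds $1$ is a point of discontinuity.
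\end{proof}

\subsection{Proof of Theorem C}\label{sec3.3}

\begin{proof}[\textbf{Proof of Theorem C}]
We use \eqref{eq3.1} with the one-letter words $w=(1)$ and $m_0=(2)$. The function
\begin{equation*}
\varphi(\bS)=\max\{r(\bS,w),\,r_2(\bS,m_0)\}
\end{equation*}
is continuous on $\mathscr{W}$ and is smaller than $r(\bS,m_0)$. Choose an open set $\mathscr{W}_0$, with compact closure in $\mathscr{W}$, such that $\nu(\mathscr{W}_0)\ge1-\varepsilon/2$. Then choose $0<\delta<\varepsilon/2$ such that
\begin{equation*}
r(\bS,m_0)>\varphi(\bS)+3\delta\qquad\text{on }\mathscr{W}_0.
\end{equation*}
Let $O_0,O_1,\ldots$ be a base of $\mathscr{W}_0$ consisting of balls.

Suppose that $m_n$ has been defined. If $\bS_{m_n}$ is nonproximal at some point of $O_n$, call that point $\bT^n$ and put $q_n=1$.

Otherwise let $\rho(S_1)e^{i\theta}$, with $0<\theta<\pi$, be a dominant eigenvalue of $S_1$, and let $P_+$ be its spectral projection. The word $m_n$ is not a power of the letter $1$. By Lemma~\ref{lem2.1}(3), the function $\tau=\tr\bigl(P(\bS_{m_n})P_+\bigr)$ is nonzero on some closed ball in $O_n$. On this ball, uniformly as $q\to\infty$,
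\begin{equation*}
f_{m_n,w^q}(\bS)=2\rho(S_1)^q|\tau|\bigl(\cos(q\theta+\arg\tau)+o(1)\bigr),
\end{equation*}
where $\arg\tau$ is a continuous, hence bounded, branch of the argument. The angle $\theta$ is not constant on the ball, as one sees by perturbing $S_1$ on its dominant invariant plane. So for large $q$, the real function $f_{m_n,w^q}$ changes sign. Let $q_n$ be such a $q$, and let $\bT^n\in O_n$ be a zero of the function.

The dominant eigenvalues of $T^n_1$ are simple, so there is an operator norm with $\|T^n_1\|_n=\rho(T^n_1)$. By Lemmas~\ref{lem2.3} and \ref{lem2.1}(2), we can choose $N_n$ so large that:
\begin{description}
\item[(i)] $r_2(\bS,m_{n+1})\le r_2(\bS,m_n)+2^{-n-1}\delta$ on $\mathscr{W}_0$;
\item[(ii)] the set of $\bS\in\mathscr{W}_0$ such that $\bS_{m_n}$ is proximal and $r(\bS,m_{n+1})<r(\bS,m_n)-2^{-n-1}\delta$ has $\nu$-measure at most $2^{-n-1}\delta$;
\item[(iii)] $|m_{n+1}|^{-1}\log\|\bT^n_{m_{n+1}}\|_n\le r_2(\bT^n,m_n)+\delta$.
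\end{description}

Let $\varLambda$ be the constraint generated in this way. By (i), $r_2(\cdot,m_n)\le\varphi+\delta$ on $\mathscr{W}_0$ for all $n$. By (iii) and (F2),
\begin{equation}\label{eq3.6}
\lambda(\bT^n,\varLambda)\le\varphi(\bT^n)+2\delta\qquad\text{for all }n.
\end{equation}

The tuples $\bS\in\mathscr{W}_0$ that lie in none of the sets in (ii) have $\nu$-measure at least $1-\varepsilon$. For such a tuple, induction on $n$ gives
\begin{equation*}
r(\bS,m_n)\ge r(\bS,m_0)-(1-2^{-n})\delta>\varphi(\bS)+2\delta>r_2(\bS,m_n).
\end{equation*}
Here the last two inequalities show that $\bS_{m_n}$ is proximal, which allows (ii) to be applied at the next step. By (F1),
\begin{equation*}
\lambda(\bS,\varLambda)\ge r(\bS,m_0)-\delta>\varphi(\bS)+2\delta.
\end{equation*}
The tuples $\bT^n$ are dense in $\mathscr{W}_0$, and $\varphi$ is continuous. Comparison with \eqref{eq3.6} shows that the radius is discontinuous at $\bS$.
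\end{proof}

\section{Concluding remarks and further questions}\label{sec4}

Theorem~\ref{thm1.1} transfers regularity from the spectral radii of finite products to the constrained joint spectral radius. By Theorem~A, this gives Lipschitz continuity on open sets of complex tuples where all products are proximal. On any other open set of complex tuples, continuity fails for some constraint.

The criterion concerns open sets. It does not decide continuity at an individual tuple that is a limit of tuples with nonproximal products. We also do not know whether it has a geometric form.

\begin{que}
If condition (a) of Theorem~A holds on an open set $U\subset\mathscr{G}$, does every tuple in $U$ have a dominated splitting of index one over the full shift?
\end{que}

The constraints of Theorem~A are strictly ergodic, but we obtain only the existence of a discontinuity. Those of Theorems~B and C give large sets of discontinuities, but we do not claim that they are minimal or uniquely ergodic.

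\begin{que}
Can a uniquely ergodic constraint have a set of discontinuities of positive measure in $\SL^\kappa$?
\end{que}

Finally, one may ask which properties of the constraint guarantee continuity without any condition on the products.

\begin{que}
If $\varLambda$ has the specification property, is $\bS\mapsto\rho(\bS_\res)$ continuous on $\mathscr{G}$?
\end{que}

\end{document}
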